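\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Linear Convergence of Proximal Aggregated Gradient Methods under Quadratic Growth, up to the Critical Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear convergence results are usually carried from strong convexity to quadratic growth one algorithm at a time, with a new Lyapunov function and a restricted step size. We show that this passage is automatic for a wide family of methods, which includes the proximal incremental aggregated gradient (PIAG) method with any periodic pattern of delays. Each method in the family has a critical step size. Above it, the method cycles on a strongly convex problem. Below it, the method converges linearly on every convex problem with quadratic growth. As the growth constant $\beta$ tends to zero, the worst-case convergence factor is $1-(1+o(1))\ba\beta$, where $\ba$ is an explicit effective step size. This is exactly half the exponent obtained under strong convexity. No descent or nonexpansiveness property is assumed. The proof rests on a rigidity theorem for stationary orbits.
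\end{abstract}

\section{Introduction}
Many problems in learning, imaging and distributed computation have the composite form
\begin{equation}\label{main}
\Min_{x\in\RR^d}\ \Phi(x)\triangleq F(x)+h(x),\qquad F(x)=\sum_{n=1}^N f_n(x),
\end{equation}
with smooth convex components $f_n$ and a convex regularizer $h$. Forward-backward splitting (FBS) needs all $N$ gradients at every step. The PIAG method reuses old ones:
$$x_{k+1}=\prox_{\alpha h}\Big(x_k-\alpha\sum_{n=1}^N\nabla f_n(x_{k-\tau^n_k})\Big),\qquad 0\le\tau_k^n\le\tau .$$
Its many relatives average past iterates, add momentum, or reweight the stored gradients. We treat them together through the scheme
\begin{equation}\label{method}
y_k=\sum_{i=0}^\tau c_ix_{k-i},\qquad
g_k=\sum_{n=1}^N\sum_{i=0}^\tau b^n_{k,i}\nabla f_n(y_{k-i}),\qquad
x_{k+1}=\prox_{\alpha h}\Big(\sum_{i=0}^\tau a_ix_{k-i}-\alpha g_k\Big).
\end{equation}

Such a method is typically analyzed twice: first under strong convexity, and later under the more realistic quadratic growth condition. We ask whether the second analysis is needed, and how much is lost, in step size and in rate, when strong convexity is given up.

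\subsection{Related work}
Linear rates for aggregated gradient methods under strong convexity were obtained in \cite{GOP,VGO,AFJ}. Zhang \cite{Zhang} replaced that assumption by quadratic growth with constant $\beta$. He proved the factor $(1+\alpha\beta)^{-1}$ for PIAG with step sizes up to about $1/(L(\tau+1)^2)$, where $L$ is the sum of the Lipschitz constants of the $\nabla f_n$. Feyzmahdavian and Johansson \cite{FJ} reached the step size $1/(L(2\tau+1))$. For FBS, see \cite{NNG,DL}. The general frameworks that turn an error bound into a linear rate require a sufficient decrease inequality \cite{LT,ABS} or an averaged operator \cite{BNP}, and these must be established for each method and step size. For gradient descent under the Polyak-{\L}ojasiewicz inequality, the strongly convex rate is known to persist in some regimes \cite{KK,PL}.

Our technique is closer to absolute stability theory, which was brought into optimization in \cite{LRP}. Kharitenko and Scherer \cite{KS} proved that the Zames--Falb stability test is exact when the dimension is unrestricted; see also \cite{SSCK}. These works concern a stable linear system, one nonlinearity and a given equilibrium. In \eqref{method} the linear part has a neutral mode, there are several nonlinearities of which one is non-smooth, and the minimizer need not be unique. We borrow the use of time shifts in a separation argument from \cite{MT,KS}. The search for cycles by interpolation, and the direct sum of shifted trajectories, appear in the work of Goujaud, Dieuleveut and Taylor \cite{GDT,GTD}. One continuation step follows Datko \cite{Datko}.

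\subsection{Main contribution}
We prove that the absence of cycles on strongly convex problems implies linear convergence under quadratic growth, at every smaller step size. Thus the two problem classes have the same critical step size. We also determine the worst-case rate to first order in $\beta$, throughout the stable range. It depends on the method only through one number, and a linear program attains it. To our knowledge, both statements are new even for cyclic PIAG.

The result has three limits. The delays must be periodic, whereas \cite{Zhang,FJ} allow arbitrary bounded delays at their smaller step sizes. The constants come from a compactness argument, so they are independent of the problem and the dimension but are not explicit. Finally, the coefficients stay fixed as $\beta\to0$, so momentum tuned to $\beta$ is outside the scope of the rate formula.

\section{Assumptions}
The numbers $N$, $\tau$ and $L_1,\dots,L_N>0$ are fixed, and $L=\sum_nL_n$. The dimension $d$ is arbitrary.
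\begin{itemize}
\item[A1.] For every $n$, the function $f_n$ is convex and $\nabla f_n$ is $L_n$-Lipschitz.
\item[A2.] The function $h$ is proper, closed and convex.
\item[A3.] The real coefficients in \eqref{method} have the following properties.
\begin{itemize}
\item[(i)] $\sum_ia_i=\sum_ic_i=\sum_ib^n_{k,i}=1$, and $b^n_{k,i}$ is periodic in $k\in\ZZ$ with some period $P$.
\item[(ii)] Every gradient that is used has positive total weight. That is, $w^n_j\triangleq\sum_ib^n_{j+i,i}>0$ for all $j$ in $J_n\triangleq\{j: b^n_{j+i,i}\ne0\text{ for some }i\}$.
\item[(iii)] The polynomial $a(\zeta)\triangleq1-\sum_ia_i\zeta^{i+1}$ has a simple zero at $1$ and no other zero with $|\zeta|\le1$.
\end{itemize}
\item[A4.] The set $\cX$ of minimizers is nonempty, and $\Phi(x)-\Phi^*\ge\frac\beta2d^2(x,\cX)$ for all $x$, where $\Phi^*=\min\Phi$ and $\beta>0$.
\end{itemize}
Condition A3(iii) says that the iterates converge when $\Phi\equiv0$. It makes the \emph{effective step size}
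$$\ba\triangleq\frac{\alpha}{\sum_i(i+1)a_i}=-\frac{\alpha}{a'(1)}$$
positive. For PIAG, $\ba=\alpha$.

A \emph{run} is a sequence generated by \eqref{method} from arbitrary points $x_{-2\tau},\dots,x_0$. A \emph{cycle} is a nonconstant periodic run. The \emph{critical step size} is
$$\alpha^*\triangleq\inf\{\alpha>0:\ \eqref{method}\text{ has a cycle for some strongly convex }f_1,\dots,f_N,h\text{ satisfying A1--A2}\}.$$
Multiplying $\alpha$ by a constant and dividing all functions by it leaves the runs unchanged. Hence such a cycle exists for every $\alpha>\alpha^*$. Our last assumption concerns the method only.
\begin{itemize}
\item[A5.] At least one of the following holds.
\begin{itemize}
\item[(a)] $\alpha<\alpha^*$, and
\begin{equation}\label{passive}
\operatorname{Re}a(\zeta)>0\quad\text{for }|\zeta|=1,\ \zeta\ne1 .
\end{equation}
\item[(b)] For every problem on the Hilbert space $\ell^2$ that satisfies A1--A2 and is bounded below, every run has $\|x_{k+1}-x_k\|\to0$.
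\end{itemize}
\end{itemize}

Conditions A3 and \eqref{passive} hold for PIAG with periodic delays, for cyclic SAGA \cite{SAGA}, and for the forward-reflected-backward method \cite{MaT}; all of these have $a(\zeta)=1-\zeta$. They also hold for the proximal form of DIAG \cite{DIAG}, where $a_0=\dots=a_{N-1}=1/N$. Heavy-ball or Nesterov momentum $m\in[0,1)$ gives $a(\zeta)=(1-\zeta)(1-m\zeta)$, which satisfies \eqref{passive} when $m\le1/3$. Alternative (b) is included to allow larger momentum.

\section{Main results}
Put $f_0=h$, $L_0=\infty$, $J_0=\ZZ$ and $w^0_j=1$. The function $f_n$ is queried at the points $z^n_j$, $j\in J_n$, where $z^0_j=x_j$ and $z^n_j=y_j$ for $n\ge1$. In terms of subgradients $p^n_j\in\partial f_n(z^n_j)$, the scheme \eqref{method} is the linear equation
\begin{equation}\label{lin}
(\cA x)_{k+1}+\alpha p^0_{k+1}+\alpha\sum_{n=1}^N\sum_{i}b^n_{k,i}p^n_{k-i}=0,
\qquad(\cA x)_{k+1}\triangleq x_{k+1}-\sum_ia_ix_{k-i}.
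\end{equation}
We often omit the superscript $n$. The first lemma, due to Taylor, Hendrickx and Glineur \cite{THG}, tells us which solutions of \eqref{lin} come from convex functions.

\begin{lemma}\label{interp}
Let $0<L_n\le\infty$, and let finitely many triples $(z_j,p_j,\phi_j)\in\RR^d\times\RR^d\times\RR$ be given. There is a closed convex $f$ with $f(z_j)=\phi_j$ and $p_j\in\partial f(z_j)$, having $L_n$-Lipschitz gradient if $L_n<\infty$, if and only if
\begin{equation}\label{int}
D_{ij}\triangleq\phi_i-\phi_j-\ip{p_j}{z_i-z_j}\ \ge\ \frac{\|p_i-p_j\|^2}{2L_n}\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

With the conjugate values $\psi_j=\ip{p_j}{z_j}-\phi_j$, direct expansion gives
\begin{align}
D_{ij}&=\psi_j-\psi_i-\ip{z_i}{p_j-p_i},\label{conj}\\
\ip{z_{i'}-z_i}{p_{j'}-p_j}&=D_{i'j}+D_{ij'}-D_{i'j'}-D_{ij}.\label{four}
\end{align}

The next lemma shows that strong convexity does not remove cycles.

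\begin{lemma}\label{cycle}
Assume A3 and \eqref{passive}, and let $\theta>1$. If \eqref{method} has a cycle on a problem satisfying A1--A2, then it has a cycle on a problem with Lipschitz constants $\theta L_n$ in which $f_1,\dots,f_N$ and $h$ are all strongly convex.
\end{lemma}

Runs that change slowly have limits of the following kind. A \emph{stationary orbit} consists of vectors $x_k$ $(k\in\ZZ)$ and $p^n_j$ $(j\in J_n)$ in a separable real Hilbert space, and of numbers $\phi^n_j$, with two properties. First, \eqref{lin} holds, and \eqref{int} holds for $n=0,\dots,N$. Second, shifting all time indices by $P$ changes no $D^n_{ij}$ and no inner product between two of the differences $x_i-x_j$, $p^n_i-p^n_j$. Such an orbit need not be bounded or periodic. The central step of the paper is that it must be a straight line.

\begin{lemma}[Rigidity]\label{rigid}
Assume A3 and A5. In every stationary orbit, $x_k=x_0+kv$ for some vector $v$, and $p^n_j$ is independent of $j$ for each $n\ge1$.
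\end{lemma}

For a run and $k\ge1$, define
$$u_k=x_k-x_{k-1},\qquad G_k=\nabla F(x_k)+p^0_k\in\partial\Phi(x_k),\qquad \xi_k=u_k+\ba G_k,\qquad E_k=\sum_{i=0}^{2\tau}\|u_{k-i}\|^2 .$$
The proximal point method on $\Phi$ with step size $\ba$ is characterized by $\xi_k=0$. Rigidity implies that \eqref{method} imitates it, with a small relative error in mean square.

\begin{lemma}\label{ppa}
Assume A3 and A5. For every $\eps>0$ there are $\gamma\in(0,\frac12)$ and $C$ with the following property. Take any run on any problem satisfying A1--A2, any $j\ge1$, and any $r$ with $|r-1|\le\gamma$ and $\sum_kr^kE_k<\infty$. Writing $S[t_k]\triangleq\sum_{k>j}r^{k-j}t_k$, we have
\begin{equation}\label{key}
S\big[\|\xi_k\|^2\big]\le\eps^2S\big[\|u_k\|^2\big]+CE_j .
\end{equation}
\end{lemma}

Let $R_0=\min_{x^*\in\cX}\max_{-2\tau\le i\le0}\|x_i-x^*\|$. This equals $d(x_0,\cX)$ when all starting points coincide.

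\begin{theorem}\label{thm}
Assume A3 and A5, and let $\eps\in(0,1)$. There are $\beta_0>0$ and $C$, depending only on $\eps$, the method and the $L_n$, such that the following hold for $0<\beta\le\beta_0$.
\begin{itemize}
\item[(i)] Every run on every problem satisfying A1, A2 and A4 obeys, for all $k\ge1$,
\begin{equation}\label{upper}
\Phi(x_k)-\Phi^*+d^2(x_k,\cX)+\|x_k-x_{k-1}\|^2\le\frac{C}{\beta^2}\big(1+(1-\eps)\ba\beta\big)^{-k}R_0^2 .
\end{equation}
\item[(ii)] For every $K$ there are a linear program satisfying A1, A2 and A4, and a run with $R_0>0$, such that
\begin{equation}\label{lower}
d^2(x_k,\cX)\ge\tfrac12\big(1+(1+\eps)\ba\beta\big)^{-k}R_0^2\qquad(0\le k\le K).
\end{equation}
\item[(iii)] For $\beta$-strongly convex $\Phi$, the bound \eqref{upper} holds with $2\ba\beta$ in place of $\ba\beta$. A one-dimensional quadratic satisfies \eqref{lower} with the same change.
\end{itemize}
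\end{theorem}

We draw some consequences.
\begin{itemize}
\item Since A4 persists when $\beta$ is decreased, (i) gives linear convergence for every $\beta>0$. The steps decay geometrically, so $x_k$ converges linearly to a single point of $\cX$.

\item Under A3 and \eqref{passive}, only the value $\alpha=\alpha^*$ is left undecided. Any proof that the method converges on strongly convex problems, from all starting points, for $\alpha<\alpha_0$ shows that $\alpha^*\ge\alpha_0$. It therefore yields \eqref{upper} on the same range, even if it provides no rate itself.

\item The example in (ii) has constant gradients, so it applies to PIAG with arbitrary delays. The factor $(1+\alpha\beta)^{-1}$ of \cite{Zhang} is thus sharp to first order in $\beta$.

\item Cycles can be easy to exclude, because sums around a cycle have no boundary terms. Consider PIAG in cyclic order, and let $\Gamma$ be $h$ plus the stored linearizations of the $f_n$, evaluated at the current point. The step to $x_k$ lowers $\Gamma$ by at least $\|u_k\|^2/\alpha$. Refreshing $f_n$ at $x_k$ raises it by at most $\frac{L_n}2\|x_k-x_{k-N}\|^2\le\frac{NL_n}2\sum_{i=0}^{N-1}\|u_{k-i}\|^2$. Summing shows that a cycle needs $\alpha\ge2/(NL)$. Conversely, if $f_n(x)=\frac{L_n}2x^2$ and all other functions vanish, there is a cycle at $\alpha=2/(NL_n)$. With Lemma \ref{cycle}, this gives
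$$\frac2{NL}\le\alpha^*\le\frac2{N\max_nL_n}.$$
So \eqref{upper} holds for all $\alpha<2/(NL)$, and no larger range can be stated in terms of $N$ and $L$ alone. The ranges in \cite{Zhang} and \cite{FJ} are about $1/(N^2L)$ and $1/(2NL)$.
\end{itemize}

\section{Proofs}
The letter $C$ denotes constants that may change from line to line.

\subsection{Proof of Lemma 2}
Let $x$ be a cycle, with a period that is a multiple of $P$. We work in the Euclidean space of sequences with this period. By \eqref{passive} and the discrete Fourier transform, there is $c>0$ with $\ip{\cA e}{e}\ge c\|e-\bar e\|^2$, where $\bar e$ is the mean of the sequence $e$. Let $\cB$ be the linear map $(\cB x)_{k+1}=\sum_{n,i}b^n_{k,i}y_{k-i}$, and put $\kappa=\|\cB\|+1$. Freeze the vectors $g_k$ of the cycle. For $\delta>0$, the inclusion
\begin{equation}\label{incl}
0\in(\cA\tilde x)_{k+1}+\alpha\,\partial h(\tilde x_{k+1})+\alpha g_k+\alpha\delta\big((\cB+\kappa)\tilde x\big)_{k+1}
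\end{equation}
has a periodic solution $\tilde x$, since its right-hand side is maximal monotone and strongly monotone. The cycle solves \eqref{incl} with $\delta=0$. So, for $e=\tilde x-x$, monotonicity of $\partial h$ gives
$$c\|e-\bar e\|^2+\alpha\delta\|e\|^2\le\alpha\delta\|(\cB+\kappa)x\|\,\|e\| .$$
As $\delta\to0$, $e$ stays bounded and $e-\bar e\to0$. In particular, $\tilde x$ is nonconstant for small $\delta$.

For $n\ge1$, attach the old gradients $p_j$ to the new points $\tilde y_j$, with conjugate values $\psi_j+\ip{\bar e}{p_j}$. By \eqref{conj}, each $D_{ij}$ changes by $o(1)\|p_i-p_j\|$. The differences $p_i-p_j$ take finitely many values. Hence, for fixed $\theta'\in(1,\theta)$ and small $\delta$, \eqref{int} holds with $\theta'L_n$. Lemma \ref{interp} provides interpolating functions $\tilde f_n$. Now \eqref{incl} says that $\tilde x$ is a run for the functions $\tilde f_n+\frac\delta2\|\cdot\|^2$ and $h+\frac{\delta\kappa}2\|\cdot\|^2$. Finally, $\theta'L_n+\delta\le\theta L_n$ for small $\delta$. \qed

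\subsection{Proof of Lemma 3}
An orbit that is stationary for $P$ is stationary for each multiple of $P$. The number $\|p^n_{j+mP}-p^n_j\|$ depends on $j$ only modulo $P$. After replacing $P$ by a suitable multiple, we may therefore assume that, for $n\ge1$,
\begin{equation}\label{period}
p^n_{j+mP}=p^n_j\text{ for some }m\ne0\quad\Longrightarrow\quad p^n_{j+P}=p^n_j .
\end{equation}
Translate so that $x_0=0$, and project all vectors onto the closed span $H$ of the differences. This affects neither \eqref{lin} nor the $D_{ij}$. The shift by $P$ acts on differences as an orthogonal operator $U$ of $H$. Let $\Pi$ be the orthogonal projection onto the fixed vectors of $U$. By the mean ergodic theorem, the Ces\`aro means of $U^m$ and of $U^{-m}$ converge strongly to $\Pi$.

\medskip\noindent\textbf{Part 1. The $p_j$ and $D_{ij}$ are bounded.}
For $t\in P\ZZ$, put $X_k=x_{k+t}-x_k$, $Z_j=z_{j+t}-z_j$ and $Q_j=p_{j+t}-p_j$. These vectors solve \eqref{lin}, and their inner products are invariant under the shift by $P$. Moreover, $\|X_{k+1}-X_k\|\le C$ uniformly in $k$ and $t$. Pair \eqref{lin} with $X_{k+1}$ and sum over $0\le k<P$. The first term gives
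\begin{equation}\label{inert}
I\triangleq\sum_{k=0}^{P-1}\ip{(\cA X)_{k+1}}{X_{k+1}}=\frac12\sum_ia_i\sum_{k=0}^{P-1}\|X_{k+1}-X_{k-i}\|^2,
\end{equation}
which is bounded uniformly in $t$. In the terms with $n\ge1$, set $j=k-i$ and use $\|X_{j+i+1}-Z^n_j\|\le C$. With $j$ running over $J_n\cap[0,P)$, we obtain
\begin{equation}\label{energy}
I+\alpha\sum_{n=0}^N\sum_jw^n_j\ip{Q^n_j}{Z^n_j}\le C\sum_{n=1}^N\sum_j\|Q^n_j\| .
\end{equation}
Here $w_j^n>0$ and $\ip{Q_j}{Z_j}=D_{j+t,j}+D_{j,j+t}\ge\|Q_j\|^2/L_n$. Thus the $Q^n_j$ with $n\ge1$, and all the $D^n_{j+t,j}$, are bounded uniformly in $t$. By \eqref{lin}, so are the $Q^0_j$. Given any $i,j$, choose $l\in j+P\ZZ$ with $|i-l|<P$. Then \eqref{four} gives $D_{ij}=D_{il}+D_{lj}+\ip{z_i-z_l}{p_l-p_j}$, which is bounded.

\medskip\noindent\textbf{Part 2. Normalization.}
The vectors $(x_{k+mP}-x_k)/(mP)$ converge to $v=\Pi(x_{k+P}-x_k)/P$. This limit does not depend on $k$, because the increments of $x$ are bounded. By \eqref{four} and Part 1, $\ip{z_{i+mP}-z_i}{p_{j'}-p_j}$ is bounded in $m$. Hence $\ip{v}{p^n_j}$ does not depend on $j$. Replace $x_k$ by $x_k-kv$ and $p^0_k$ by $p^0_k+v/\ba$. This preserves \eqref{lin}, and after an adjustment of the $\phi_j$ it preserves every $D_{ij}$.

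The affine isometry $p\mapsto p^n_{j+P}+U(p-p^n_j)$ does not depend on $j$, and it maps the bounded set $\{p^n_j\}_j$ onto itself. So it fixes the circumcenter $\bar p^n$ of this set, that is, $p^n_{j+P}-\bar p^n=U(p^n_j-\bar p^n)$. Comparing \eqref{lin} at $k$ and at $k+P$ shows that $\sum_{n=0}^N\bar p^n$ is fixed by $U$. We may therefore subtract this sum from $\bar p^0$ and assume that it is zero. Now subtract $\bar p^n$ from all $p^n_j$, again adjusting the $\phi_j$ to preserve the $D_{ij}$. The result is a stationary orbit with
\begin{equation}\label{normal}
p^n_{j+P}=Up^n_j,\qquad \Pi x_{k+P}=\Pi x_k .
\end{equation}
Its values $\phi_j$ are $P$-periodic. Indeed, $\phi_{j+P}-\phi_j=D_{j+P,j}+\ip{p_j}{z_{j+P}-z_j}$ is invariant under $j\mapsto j+P$, while $\phi_{j+mP}-\phi_j=D_{j+mP,j}+\ip{p_j}{z_{j+mP}-z_j}=o(m)$.

It remains to show that the normalized sequence $x$ is constant. In that case $D_{ij}+D_{ji}=0$, and \eqref{int} makes $p^n$ constant for $n\ge1$.

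\medskip\noindent\textbf{Part 3. The case A5(b).}
Put $z_j^+=z_j-p_j/L_n$ and $\phi_j^+=\phi_j-\|p_j\|^2/(2L_n)$. Then \eqref{int} reads $\phi_i^+\ge\phi_j^+ +\ip{p_j}{z_i^+-z_j^+}$. The Lipschitz convex function
$$x\mapsto\max\Big\{\min_j\phi_j^+,\ \sup_j\big(\phi_j^+ +\ip{p_j}{x-z_j^+}\big)\Big\}$$
is bounded below and has subgradient $p_j$ at $z_j^+$. For $n=0$, take it as $h$. For $n\ge1$, take as $f_n$ its Moreau envelope with parameter $1/L_n$, whose gradient at $z_j$ is $p_j$. The orbit is a run on this problem, so $\|x_{k+1}-x_k\|\to0$. These norms are periodic, hence zero.

\medskip
From now on assume A5(a), and fix $\theta>1$ with $\theta^2\alpha<\alpha^*$. By Lemma \ref{cycle} and scaling,
\begin{equation}\label{nocycle}
\text{the method has no cycle on a convex problem with constants }\theta L_n .
\end{equation}

\noindent\textbf{Part 4. Periodic gradients.}
Suppose that $p^n_{j+P}=p^n_j$ for all $n\ge1$ and $j\in J_n$. Take $t=P$ in Part 1. Then \eqref{energy} gives $I\le0$. The sequence $s\mapsto\sum_{k=0}^{P-1}\ip{X_{k+s}}{X_k}$ is positive definite, so by Herglotz's theorem it is the Fourier transform of a nonnegative measure $\nu$ on the unit circle. We have $I=\int\operatorname{Re}a\,d\nu$. By \eqref{passive}, $\nu$ is concentrated at $1$, which means that $X_k$ is constant. Thus $X_k=UX_k$, and $X_k=\Pi X_k=0$ by \eqref{normal}. So $x$ is periodic, and by \eqref{lin} so is $p^0$. By Lemma \ref{interp}, the orbit is a periodic run on a finite-dimensional convex problem. By \eqref{nocycle}, it is constant.

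\medskip\noindent\textbf{Part 5. Nonperiodic gradients.}
Suppose that $p^n_{j+P}\ne p^n_j$ for some $n\ge1$ and $j$. We derive a contradiction in four steps.

\smallskip\emph{Step 1: a cone of slack functions.}
For $n\ge1$, call $i,j\in J_n$ \emph{tied} if $p^n_i=p^n_j$ in our orbit. For $n=0$, call $i,j$ tied only if $i=j$. Ties are invariant under the shift by $P$. For $n\ge1$, \eqref{period} and \eqref{normal} show that the tie class of $j$ is infinite if and only if $p^n_{j+P}=p^n_j$. So some class with $n\ge1$ is finite. There are finitely many classes up to shifts, so the finite ones have bounded diameter.

A \emph{test family} consists of a $P$-periodic solution $W'$ of \eqref{lin}, a square-summable solution $W''$ of \eqref{lin}, both with values in Hilbert spaces, and $P$-periodic numbers $\psi^n_j$. We require $\psi^n$, and the $p^n$-entries of $W'$ and $W''$, to be constant on tie classes. No convexity is required. Let $(\tilde x,\tilde p)$ be the orthogonal direct sum of $W'$ and of all shifts of $W''$ by multiples of $P$. Its \emph{slack} is
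$$\Sigma^n_{ij}=\psi_j-\psi_i-\ip{\tilde z_i}{\tilde p_j-\tilde p_i}-\frac{\|\tilde p_i-\tilde p_j\|^2}{2\theta L_n}.$$
The slack vanishes on tied pairs and is invariant under the shift by $P$. Also, $\Sigma^n_{i+mP,j}$ has a limit as $|m|\to\infty$, because correlations of square-summable sequences vanish at infinity.

For each $n$ and $i,j\in J_n\cap[0,P)$, consider the set of $m\in\ZZ$ for which $i+mP$ and $j$ are not tied. By \eqref{period}, it is empty or omits at most one integer. Add a point at infinity to each nonempty set, and let $\Omega$ be the disjoint union of these finitely many compact spaces. Slacks are continuous functions on $\Omega$. They add under direct sums, so they form a convex cone $\cK\subset C(\Omega)$.

We will \emph{truncate} solutions whose $p^n$-entries vanish on the infinite classes. To truncate to an interval, set $x_k=0$ outside it, set $p^n=0$ $(n\ge1)$ on every class not contained in it, and recompute $p^0$ from \eqref{lin}. This respects ties. Apart from boundedly many indices near the two ends, the solution is unchanged inside the interval and zero outside.

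\smallskip\emph{Step 2: no element of $\cK$ is strictly positive.}
Suppose one is. Truncating $W''$ to a long interval changes the slack uniformly little, so we may assume that $W''$ has finite support. In the direct sum, add together the shifts by $mP$ whose indices $m$ agree modulo a large integer $M$. This produces an $MP$-periodic solution of \eqref{lin}. For $|i-j|\le MP/2$ its slack is still $\Sigma_{ij}$, so all its slacks are nonnegative. By \eqref{conj} and Lemma \ref{interp}, it is a periodic run on a convex problem with constants $\theta L_n$. It is nonconstant, because $\ip{\tilde x_1-\tilde x_0}{\tilde p^0_1-\tilde p^0_0}=\Sigma^0_{01}+\Sigma^0_{10}>0$. This contradicts \eqref{nocycle}.

The strictly positive functions form an open convex cone in $C(\Omega)$. By the Hahn--Banach and Riesz theorems, there is a probability measure $\pi$ on $\Omega$ with
\begin{equation}\label{sep}
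\int\Sigma\,d\pi\le0\qquad\text{for all }\Sigma\in\cK .
\end{equation}

\emph{Step 3: $\pi$ is carried by the part of $\Omega$ with $n=0$.}
We approximate the slack of our orbit by elements of $\cK$. Put
$$\bar D^T_{ij}=\frac1{2T}\sum_{m=1}^T\big(D_{i+mP,j}+D_{i-mP,j}\big),\qquad
N_T(p)=\frac1{2T}\sum_{m=1}^T\|U^mp-p\|^2 .$$
Then $N_T(p)\to\|p-\Pi p\|^2$. Since $D$ is bounded, $\bar D^T$ converges pointwise along a subsequence, and the limit $\bar D$ is $P$-periodic in each index separately. Averaging \eqref{four} in two ways gives
\begin{align}
\frac1{2T}\sum_{m=1}^T\ip{z_{i+mP}-z_i}{p_{j+mP}-p_j}&=\bar D^T_{ij}-D_{ij},\label{av1}\\
\ip{\Pi(z_i-z_l)}{p_j-p_i}&=\bar D_{ii}+\bar D_{lj}-\bar D_{ij}-\bar D_{li}.\label{av2}
\end{align}

Take $W'=(\Pi x,\Pi p)$, which is periodic by \eqref{normal}. For each $n$, fix $l\in J_n$ and take $\psi_j=\bar D_{lj}+\ip{\Pi z_l}{p_j}$. These numbers are periodic. They respect ties, because $p_j=p_{j'}$ forces $D_{jj'}=D_{j'j}=0$ and hence $D_{ij}=D_{ij'}$ for all $i$. By \eqref{av2},
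\begin{equation}\label{av3}
\psi_j-\psi_i-\ip{\Pi z_i}{\Pi(p_j-p_i)}=\bar D_{ij}-\bar D_{ii}.
\end{equation}
For $W''$, take the direct sum over $m=1,\dots,T$ of the solutions $(x_{k+mP}-x_k,\ p_{j+mP}-p_j)$, truncate it to $[0,MP)$, and divide by $\sqrt{2TM}$.

Let $M\to\infty$ with $T$ fixed. The slacks are uniformly bounded by the Cauchy--Schwarz inequality. By \eqref{av1} and \eqref{av3}, at a finite point $(i,j)$ of $\Omega$ they converge to
$$D_{ij}+(\bar D_{ij}-\bar D^T_{ij})-(\bar D_{ii}-\bar D^T_{ii})-\frac{\|\Pi(p_i-p_j)\|^2+N_T(p_i-p_j)}{2\theta L_n}.$$
At the point at infinity attached to $(i,j)$, they converge to
$$\bar D_{ij}-(\bar D_{ii}-\bar D^T_{ii})-\frac{\|\Pi(p_i-p_j)\|^2+N_T(p_i)+N_T(p_j)}{2\theta L_n}.$$
By Part 1, these limits are bounded uniformly in $T$. As $T\to\infty$ along the subsequence, they tend respectively to
\begin{equation}\label{limit}
D_{ij}-\frac{\|p_i-p_j\|^2}{2\theta L_n}\qquad\text{and}\qquad\bar D_{ij}-\frac{\bar N_{ij}}{2\theta L_n},
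\end{equation}
where $\bar N_{ij}=\|\Pi(p_i-p_j)\|^2+\|p_i-\Pi p_i\|^2+\|p_j-\Pi p_j\|^2$.

The number $\bar N_{ij}$ is the Ces\`aro limit of $\|p_{i+mP}-p_j\|^2$, so \eqref{int} gives $\bar D_{ij}\ge\bar N_{ij}/(2L_n)$. For $n\ge1$, it vanishes only if all pairs $(i+mP,j)$ are tied, and such pairs contribute no point to $\Omega$. Since $\theta>1$, the function \eqref{limit} is nonnegative on $\Omega$ and strictly positive wherever $n\ge1$. By \eqref{sep} and dominated convergence, applied twice, its $\pi$-integral is at most zero. This proves the claim.

\smallskip\emph{Step 4: some element of $\cK$ is strictly positive wherever $n=0$.}
We build a scalar solution $W''$, whose entries we denote by $x$ and $p$ in this step. Choose a finite tie class with $n\ge1$. Set $p^n_j=1$ on it, and set all other entries of $p^1,\dots,p^N$ to zero. For a small $\lambda>0$, impose $p^0=\lambda x/\alpha$ and solve \eqref{lin} forward from zero. Then
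$$\sum_kx_k\zeta^k=-\frac{\eta(\zeta)}{a(\zeta)+\lambda},$$
where $\eta$ is a Laurent polynomial independent of $\lambda$. The value $\eta(1)$ is $\alpha$ times the sum of the weights $w^n_j$ over the class, so it is positive. By A3(iii), the zero of $a+\lambda$ of least modulus is unique, simple, real and slightly larger than $1$. Hence $x_k\sim c\rho^k$ as $k\to\infty$, with $c\ne0$ and $0<\rho<1$.

Take $W'=0$, $\psi^0_j=\frac\lambda{2\alpha}\sum_mx_{j+mP}^2$, and $\psi^n=0$ for $n\ge1$. Then
$$\Sigma^0_{ij}=\frac\lambda{2\alpha}\sum_{m\in\ZZ}(x_{i+mP}-x_{j+mP})^2>0\qquad(i\ne j),$$
and the value at infinity is $\psi^0_i+\psi^0_j>0$. By Step 3, $\int\Sigma\,d\pi>0$, which contradicts \eqref{sep}. \qed

\subsection{Proof of Lemma 4}
The proximal map is nonexpansive, the gradients are Lipschitz, and each family of coefficients sums to one. Comparing two consecutive steps of \eqref{method}, and solving \eqref{lin} for $p^0_k$, therefore gives
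\begin{equation}\label{basic}
E_{k+1}\le CE_k,\qquad\|G_k\|^2+\|\xi_k\|^2\le CE_k\qquad(k\ge1).
\end{equation}
Also, $S[E_k]\le C(S[\|u_k\|^2]+E_j)$ for $|r-1|\le\frac12$.

Suppose the lemma fails for some $\eps$. Then there are runs, indexed by $\ell\to\infty$, that violate \eqref{key} with $C=\ell$ and with $r=r_\ell\to1$. A tail of a run is a run, so we may assume $1\le j\le P$. Rescaling the problem, we may assume $S[\|u_k\|^2]+E_j=1$. Then $S[E_k]$ and $S[\|\xi_k\|^2]$ are bounded, and consequently
\begin{equation}\label{bad}
E_j\to0,\qquad\liminf_\ell S\big[\|\xi_k\|^2\big]\ge\eps^2 .
\end{equation}
By \eqref{basic}, we can choose $m_\ell\to\infty$ so slowly that $\sum_{j\le k\le2m_\ell P}r^kE_k\to0$.

For each $m\ge m_\ell$, view the run from time $mP$ as follows. Shift time by $mP$ and move $x_{mP}$ to the origin. Subtract from each $f_n$ its linearization at that point, add these linearizations to $h$, and subtract $\Phi(x_{mP})$ from $h$. These operations preserve \eqref{lin}, the $D_{ij}$ and the $\xi_k$. Multiply all vectors by $r^{mP/2}$ and all function values by $r^{mP}$. Then take the direct sum of the vectors, and the sum of the values, over $m\ge m_\ell$. We carry along the gradients $q^n_k=\nabla f_n(x_k)$ in the same way.

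Each index $k\in\ZZ$ makes sense for large $\ell$. By \eqref{basic}, A1 and convexity, the summed vectors and values with index $k$ are bounded uniformly in $\ell$. Along a subsequence, all values and inner products converge. The limiting Gram matrix is positive semidefinite, so it is realized by vectors in a separable Hilbert space. These satisfy \eqref{lin}, \eqref{int} and the cocoercivity inequality
\begin{equation}\label{coco}
\ip{q^n_k-p^n_i}{x_k-y_i}\ge\|q^n_k-p^n_i\|^2/L_n .
\end{equation}
A shift by $P$ multiplies each summed $D_{ij}$, and each summed inner product of differences, by $r^{-P}\to1$, apart from the term $m=m_\ell$, which tends to zero. So the limit is a stationary orbit. By \eqref{bad}, it has $\sum_{k=0}^{P-1}\|\xi_k\|^2\ge\eps^2$.

By Lemma \ref{rigid}, $x_k=kv$ and $p^n_i=p^n$ for $n\ge1$. Each $x_k$ lies on a segment between two points $y_i$, $y_{i'}$ with $i,i'\in J_n$. The corresponding convex combination of two inequalities \eqref{coco} gives $q^n_k=p^n$. Now \eqref{lin} reads $v+\ba(p^0_k+\sum_nq^n_k)=0$. Thus $\xi_k=0$ for all $k$, a contradiction. \qed

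\subsection{Proof of Theorem 1}
Fix $\eps\in(0,\frac14)$ and take $\gamma$ from Lemma \ref{ppa}. We prove the upper bounds with $4\eps$ in place of $\eps$. For $k\ge2$, convexity gives
$$\Phi(x_{k-1})-\Phi(x_k)\ge-\ip{G_k}{u_k}\ge\frac{\|u_k\|^2-\|\xi_k\|^2}{2\ba}.$$
So whenever Lemma \ref{ppa} applies,
\begin{equation}\label{descent}
S\big[\|u_k\|^2\big]\le4\ba\,S\big[\Phi(x_{k-1})-\Phi(x_k)\big]+CE_j .
\end{equation}
The series on the right converges absolutely, by convexity and \eqref{basic}.

\medskip\noindent\textbf{Part 1. No run grows exponentially.}
Let $j=1$ and $1-\gamma\le r<1$. Suppose first that $h$ and all $f_n$ are Lipschitz. Then $u_k$ is bounded by \eqref{lin} and A3(iii), so \eqref{descent} holds. Summation by parts and convexity give
$$S\big[\Phi(x_{k-1})-\Phi(x_k)\big]=(1-r)S\big[\Phi(x_1)-\Phi(x_k)\big]\le(1-r)\|G_1\|\,S\big[\|x_k-x_1\|\big]\le\|G_1\|\,S\big[\|u_k\|\big].$$
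With \eqref{basic} and the Cauchy--Schwarz inequality, \eqref{descent} yields
\begin{equation}\label{growth}
S\big[\|u_k\|^2\big]\le\frac{CE_1}{1-r}.
\end{equation}

For a general problem, replace $h$ and each $f_n$ by its infimal convolution with $R\|\cdot\|$. This restricts the conjugate function to the ball of radius $R$. For large $R$ it therefore produces Lipschitz functions, preserves A1--A2, and keeps every subgradient of norm at most $R$. Any given initial segment of the run is unchanged when $R$ is large enough. Since $C$ does not depend on $R$, \eqref{growth} holds for every run.

If $\Phi$ is bounded below, put $e_k=\Phi(x_k)-\inf\Phi$. We have $S[e_{k-1}-e_k]=re_j+(r-1)S[e_k]$. Letting $r\uparrow1$ in \eqref{descent} shows that
\begin{equation}\label{sumsq}
\sum_k\|u_k\|^2<\infty .
\end{equation}

\noindent\textbf{Part 2. Upper bounds.}
Let $x_k'$ be the projection of $x_k$ onto $\cX$, and put
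$$\delta_k=\|x_k-x_k'\|,\qquad\sigma_k=2\ba\ip{G_k}{x_k-x_k'},\qquad V_k=e_k+\delta_k^2+E_k .$$
Let $\lambda=\ba\beta$ under A4, and $\lambda=2\ba\beta$ under strong convexity. In both cases
\begin{equation}\label{secant}
\sigma_k\ge2\ba e_k,\qquad\sigma_k\ge\lambda\delta_k^2 .
\end{equation}
Choose $\beta_0$ so that $\lambda\le\gamma$, and put $r_1=1+(1-4\eps)\lambda$.

Take any $j\ge1$ and any $r\in[1-\gamma,r_1]$ with $\sum_kr^kV_k<\infty$. Then $Y\triangleq S[\sigma_k]$ is finite by \eqref{basic}. From \eqref{descent}, \eqref{secant} and then \eqref{key},
\begin{equation}\label{small}
S\big[\|u_k\|^2\big]\le2\lambda Y+CV_j,\qquad S\big[\|\xi_k\|^2\big]\le2\eps^2\lambda Y+CV_j .
\end{equation}
The function $d^2(\cdot,\cX)$ is convex, with gradient $2(x_k-x_k')$ at $x_k$. Hence
$$\delta_{k-1}^2-\delta_k^2\ge\sigma_k-2\delta_k\|\xi_k\|\ge(1-\eps)\sigma_k-\frac{\|\xi_k\|^2}{\eps\lambda}.$$
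Apply $S$ to this inequality. The left-hand side becomes $r\delta_j^2+(r-1)S[\delta_k^2]\le r\delta_j^2+(1-4\eps)Y$. By \eqref{small}, the right-hand side is at least $(1-3\eps)Y-CV_j/\lambda$. Thus $Y\le CV_j/\lambda$, and \eqref{secant} and \eqref{small} give
\begin{equation}\label{tail}
\sum_{k\ge j}r^kV_k\le C\lambda^{-2}r^jV_j\qquad(j\ge1).
\end{equation}

It remains to see that $r=r_1$ is admissible. By Part 1, the radius of convergence $R$ of $\sum_kV_kr^k$ is at least $1$. Suppose $R\le r_1$. By monotone convergence, \eqref{tail} holds at $r=R$. The tails $T_j=\sum_{k\ge j}R^kV_k$ then satisfy $T_j\le C\lambda^{-2}(T_j-T_{j+1})$, so they decay geometrically. This contradicts the definition of $R$.

Hence \eqref{tail} holds with $r=r_1$ and $j=1$. Finally, $V_1\le CR_0^2$. Indeed, every minimizer is a fixed point of \eqref{method}, so $\delta_1^2+E_1\le CR_0^2$, and $e_1\le\|G_1\|\delta_1$. This proves (i) and the first half of (iii).

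\medskip\noindent\textbf{Part 3. Lower bounds.}
For the scalar problem $\min\{x:x\ge0\}$, the method reads
$$\chi_{k+1}=\max\Big\{0,\ \sum_ia_i\chi_{k-i}-\alpha\Big\}.$$
It has a solution on $\ZZ$ with $\chi_k=-\ba k$ for $k\le0$. By \eqref{sumsq}, $(\cA\chi)_k\to0$ as $k\to\infty$. But $\chi_k>0$ forces $(\cA\chi)_k=-\alpha$. So there is $k_0$ with $\chi_k=0$ for $k\ge k_0$.

Let $\rho^{-2}=1+(1+\eps)\ba\beta$. In $\ell^2$, with coordinates $j\ge-2\tau-k_0$, define
$$q=(\rho^j)_j,\qquad x_k=(\rho^j\chi_{k-j})_j\quad(k\ge-2\tau).$$
Coordinate by coordinate, this is a run for $f_1=\ip q\cdot$, $f_2=\dots=f_N=0$, and $h$ the indicator of the nonnegative orthant. We have
$$\ip q{x_k}=\rho^{2k}M_1,\qquad\|x_k\|^2=\rho^{2k}M_2,\qquad\text{where }M_l=\sum_{j\in\ZZ}\rho^{2j}\chi_{-j}^{\,l}.$$
As $\beta\to0$, $M_1\sim\ba(1-\rho^2)^{-2}$ and $M_2\sim2\ba^2(1-\rho^2)^{-3}$. Therefore $2M_1/M_2\sim(1+\eps)\beta$, and for small $\beta$ we have $\ip q{x_k}\ge\frac\beta2\|x_k\|^2$ for all $k$.

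Now replace the orthant by the polytope with vertices among $0,x_{-2\tau},\dots,x_K$, namely their convex hull, and restrict the problem to its linear span. The polytope lies in the orthant and contains the iterates up to time $K$, so these iterates are unchanged. The concave function $\ip qx-\frac\beta2\|x\|^2$ is nonnegative at the vertices, hence on the polytope. Thus A4 holds with $\cX=\{0\}$. Moreover, $\|x_k\|^2=\rho^{2k+4\tau}R_0^2$, and $\rho^{4\tau}\ge\frac12$ for small $\beta$. This proves (ii).

For the second half of (iii), take $F=0$ and $h(x)=\frac\beta2x^2$ on $\RR$. Then $x_k=\zeta^{-k}$ is a run whenever $a(\zeta)+\alpha\beta=0$. This equation has a real root $\zeta=1+\ba\beta+O(\beta^2)$, which gives the claim for small $\beta$. \qed

\end{document}
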